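# Linear convergence rates with optimal exponents for computing the largest eigenvalue of a weakly primitive tensor

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Zhang and Qi proved that, for an essentially positive tensor, each step of the Ng–Qi–Zhou method from the all-ones vector multiplies the gap between its two eigenvalue bounds by at most $1-\beta/\overline R$. Here $\beta$ is a lower bound for the entries $a_{ij\ldots j}$ and $\overline R$ is the largest row sum. We give an explicit R-linear rate for every weakly primitive nonnegative tensor of order $m\ge2$ and dimension $n\ge2$, and every positive starting point. With $\beta$ the least positive entry, the rate is $1-c(\beta/\overline R)^{\gamma}$, where $c>0$ depends only on $m$ and $n$. The exponent is $\gamma=2n-3$ for primitive tensors, and $\gamma=1+(m-1)+\cdots+(m-1)^{n-2}$ for weakly primitive tensors of order $m\ge3$. For each $m$ and $n$, neither exponent can be lowered on its class. In particular, the method can need doubly exponentially many iterations in $n$ to reach accuracy $10^{-2}$.

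KEY WORDS: nonnegative tensor; weakly primitive tensor; largest eigenvalue; power method; convergence rate

## 1. INTRODUCTION

Let $\mathcal A=(a_{i_1\ldots i_m})$ be a nonnegative tensor of order $m\ge2$ and dimension $n\ge2$, and put $V=\{1,\ldots,n\}$. A complex number $\lambda$ is an eigenvalue of $\mathcal A$ if some complex vector $x\neq0$ satisfies
$$
(\mathcal Ax^{m-1})_i:=\sum_{i_2,\ldots,i_m\in V}a_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m}=\lambda x_i^{m-1},\qquad i\in V .
$$
We write $x^{[t]}$ for the entrywise power of $x$, and $\overline R$ for the largest of the row sums $\sum_{i_2,\ldots,i_m}a_{ii_2\ldots i_m}$.

Ng, Qi, and Zhou [1] extended the Collatz method from matrices to tensors. Their iteration encloses the largest eigenvalue in intervals $[\underline\lambda_k,\overline\lambda_k]$, whose lengths we denote by $g_k$. Chang, Pearson, and Zhang [2] proved its convergence for primitive tensors. Zhang and Qi [3, Theorem 4.2] considered essentially positive tensors, those with $\beta=\min_{i,j}a_{ij\ldots j}>0$. For the all-ones starting point they proved
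$$
g_{k+1}\le(1-\beta/\overline R)\,g_k. \tag{1}
$$
An example in [2] shows that a one-step estimate of this kind can fail for a primitive tensor.

Later results are of two kinds. The first kind treats the shifted method of Liu, Zhou, and Ibrahim [4] and its variants on special classes. Zhang, Qi, and Xu [5] found an explicit rate for weakly positive tensors, and Lv and Chen [6] proved R-linear convergence for weakly irreducible quasi-positive tensors.

The second kind covers large classes but does not bound the rate in terms of the entries. For weakly primitive tensors, Friedland, Gaubert, and Han [7] bounded the asymptotic rate by the spectral radius of a Jacobian matrix at the unknown eigenvector. Hu, Huang, and Qi [8, Theorem 4.1] proved global R-linear convergence with unspecified constants. Zhou, Qi, and Wu [9] proved Q-linear convergence of a power-type method under weak irreducibility, and Lins [10] obtained R-linear convergence without uniqueness of the positive eigenvector.

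In this paper, we determine how the worst-case rate depends on the ratio $\beta/\overline R$ in (1) when essential positivity is dropped. Let $\beta$ now be the least positive entry of a weakly primitive tensor. Theorem 4.2 gives, with an explicit constant $C$ depending on $m$, $n$, $\beta$, $\overline R$ and the positive starting point,
$$
g_k\le C\Big(1-(mn)^{-4n}\Big(\frac{\beta}{2\overline R}\Big)^{\gamma}\Big)^k,\qquad
\gamma=\begin{cases}2n-3&\text{for primitive tensors},\\[3pt] \dfrac{(m-1)^{n-1}-1}{m-2}&\text{for weakly primitive tensors},\ m\ge3.\end{cases}
$$
Both exponents are optimal on their classes, for every $m$ and $n$. We are not aware of an earlier determination of either one. The factor $(mn)^{-4n}$ is not claimed to be optimal. We also prove an $r$-step version of (1) for primitive tensors (Theorem 4.1), which contains (1) as the case $r=1$. On essentially positive tensors, (1) remains better than Theorem 4.2.

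Section 2 collects definitions and known facts, and Section 3 restates the method in convenient variables. The upper bounds are proved in Section 4. Section 5 gives the tensors that attain the exponents.

## 2. PRELIMINARIES

Throughout, $\mathbf 1$ is the all-ones vector and
$$
d=m-1,\qquad N_t=1+d+\cdots+d^{t-1}.
$$
We call $e=(i,j_1,\ldots,j_d)\in V^m$ an *edge*, with *tail* $i$ and *heads* $j_1,\ldots,j_d$. For $z\ge0$ put $z^e=(z_{j_1}\cdots z_{j_d})^{1/d}$, and define
$$
G(z)_i=\sum_{e\text{ with tail }i}a_ez^e .
$$
Thus $G(x^{[d]})=\mathcal Ax^{m-1}$ for $x\ge0$. The map $G$ is monotone, positively homogeneous and concave. Hence it is superadditive, and so are its iterates.

A set of edges defines a digraph on $V$: each edge gives an *arc* from its tail to each of its heads. Each arc is regarded as belonging to the edge that produced it.

**Definition 2.1** ([2, 7, 8])
Consider the edges $e$ with $a_e>0$. The tensor $\mathcal A$ is

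- *weakly irreducible* if their digraph is strongly connected;
- *weakly primitive* if, in addition, the lengths of its closed walks have greatest common divisor $1$;
- *irreducible* if, for each nonempty $J\subsetneq V$, one of these edges has its tail in $J$ and all its heads outside $J$;
- *primitive* if, for some $r$, $G^r(z)>0$ for all nonzero $z\ge0$. The least such $r$ is the *primitive degree*.

Essential positivity means primitive degree $1$. A primitive tensor is irreducible and weakly primitive [8, Section 3]. For $m=2$, primitivity and weak primitivity coincide.

**Theorem 2.1** ([7]; see also [8, Theorem 4.1])
If $\mathcal A$ is weakly irreducible, there are $\lambda_0>0$ and $v>0$ with $G(v)=\lambda_0v$. Every eigenvalue of $\mathcal A$ has modulus at most $\lambda_0$, and for all $z>0$,
$$
\min_i G(z)_i/z_i\le\lambda_0\le\max_iG(z)_i/z_i .
$$

In particular, $\lambda_0\le\overline R$. We also need Dobrushin's coefficient of ergodicity [11].

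**Proposition 2.1**
A row stochastic matrix $Q$ induces a linear map on $\mathbb R^n/\mathbb R\mathbf 1$. For the norm $\max_iy_i-\min_iy_i$ on this space, its operator norm is
$$
\|Q\|=1-\min_{p,q}\sum_j\min\{Q_{pj},Q_{qj}\}.
$$

For $\beta>0$, let $E=\{e:a_e\ge\beta\}$, and let $\mathcal A_\beta$ be $\mathcal A$ with the entries outside $E$ replaced by zero. Our hypotheses concern $\mathcal A_\beta$ only. One may always take $\beta$ to be the least positive entry, so that $\mathcal A_\beta=\mathcal A$, but a larger $\beta$ may give a better bound.

## 3. ALGORITHM

Let $\mathcal A$ be weakly irreducible. The normalization in [1] does not affect the eigenvalue bounds, so we omit it and work with $z=x^{[d]}$.

**Algorithm 3.1**

**Step 0.** Choose $x^{(0)}>0$ and $\varepsilon>0$. Put $z^{(0)}=(x^{(0)})^{[d]}$ and $k=0$.

**Step 1.** Compute $z^{(k+1)}=G(z^{(k)})$ and
$$
\underline\lambda_k=\min_i\frac{z_i^{(k+1)}}{z_i^{(k)}},\qquad \overline\lambda_k=\max_i\frac{z_i^{(k+1)}}{z_i^{(k)}},\qquad g_k=\overline\lambda_k-\underline\lambda_k .
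$$

**Step 2.** If $g_k<\varepsilon$, stop. Otherwise increase $k$ by one and return to Step 1.

For $x^{(0)}=\mathbf 1$ this is Algorithm 3.1 of [3], with $k$ shifted by one. Theorem 2.1 gives $\underline\lambda_k\le\lambda_0\le\overline\lambda_k$. In the estimates below, the sequences are continued for all $k$.

For an edge $e$ with tail $i$, let $w_e=a_ev^e/(\lambda_0v_i)$. These weights sum to $1$ over the edges with a given tail. Let $P$ be the transition matrix of the following Markov chain: at $i$, choose an edge $e$ with tail $i$ with probability $w_e$, and move to one of its $d$ heads, counted with multiplicity, uniformly at random. The matrix $P$ is irreducible. It is diagonally similar to $\lambda_0^{-1}G'(v)$, and so corresponds to the linearization used in [7].

The next proposition records the tangent inequalities for the concavity of $G$ and for its convexity in logarithmic coordinates (on the latter, see Nussbaum [12]).

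**Proposition 3.1**
Put $y_i^{(k)}=z_i^{(k)}/(\lambda_0^kv_i)$. For all $k,t\ge0$, entrywise,
$$
y^{(k+t)}\le P^ty^{(k)},\qquad \log y^{(k+t)}\ge P^t\log y^{(k)} . \tag{2}
$$

*Proof*
We have $y^{(k+1)}_i=\sum_e w_e\,(y^{(k)})^e$, summed over the edges with tail $i$. For $t=1$, the first inequality is the arithmetic–geometric mean inequality in each term, and the second is the concavity of the logarithm. Since $P\ge0$, induction gives the general case. □

## 4. LINEAR CONVERGENCE

We begin with a direct extension of (1).

**Theorem 4.1**
If $\mathcal A_\beta$ is primitive of degree $r$, then for every $x^{(0)}>0$,
$$
g_{k+r}\le\big(1-(\beta/\overline R)^r\big)\,g_k,\qquad k=0,1,\ldots.
$$

*Proof*
Fix $j\in V$. Let $J_0=\{j\}$, and let $J_{t+1}$ be the set of tails of those edges of $E$ whose heads all lie in $J_t$. By induction, $G^t(y)_i\ge\beta^ty_j$ for $i\in J_t$ and $y\ge0$. Primitivity gives $J_r=V$, so $G^r(y)\ge\beta^ry_j\mathbf 1$.

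Take $j$ to maximize $z_j^{(k)}$. Then $z^{(k+r)}\le\overline R^{\,r}z^{(k)}_j\mathbf 1$. The vectors $y=z^{(k+1)}-\underline\lambda_kz^{(k)}$ and $y'=\overline\lambda_kz^{(k)}-z^{(k+1)}$ are nonnegative, and superadditivity gives
$$
\underline\lambda_kz^{(k+r)}+\beta^ry_j\mathbf 1\le z^{(k+r+1)}\le\overline\lambda_kz^{(k+r)}-\beta^ry'_j\mathbf 1 .
$$
Hence $g_{k+r}\le g_k-(\beta/\overline R)^r(y_j+y_j')/z_j^{(k)}$. Finally, $y_j+y'_j=g_kz_j^{(k)}$. □

Already for matrices, $r$ can equal Wielandt's bound $(n-1)^2+1$ (see [11]). Moreover, Theorem 4.1 says nothing about tensors that are only weakly primitive. To obtain the optimal exponents we argue differently. For the rest of this section we assume one of the following.

**(a)** $\mathcal A_\beta$ is irreducible and weakly primitive, and $\gamma=2n-3$.

**(b)** $\mathcal A_\beta$ is weakly primitive, $m\ge3$, and $\gamma=N_{n-1}$.

Case (a) includes every primitive $\mathcal A_\beta$. We put $\theta=\beta/(2\overline R)\le1/2$.

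We shall write lower bounds for transition probabilities as powers of $\theta$ and treat the exponents as costs, as in the Freidlin–Wentzell theory [13]. Given $\phi\in\mathbb R^n$, the *cost* of $e=(i,j_1,\ldots,j_d)\in E$ is
$$
c(e)=1+\phi_i-\frac{\phi_{j_1}+\cdots+\phi_{j_d}}d .
$$
Call $\phi$ *admissible* if $c(e)\ge0$ for all $e\in E$. Adding a constant to $\phi$ does not change the costs. Walks are taken in the digraph of $E$. An arc has the cost of its edge, and the cost of a walk is the sum over its arcs.

The chain $P$ can be slow because it is nearly reducible or because it is nearly periodic. The next two lemmas limit these two effects.

**Lemma 4.1**
Let $\phi$ be admissible, and let $q$ maximize $\phi$. Then $\max\phi-\min\phi\le d\gamma$. Moreover, from every vertex there is a walk to $q$ of length at most $n-1$ and cost at most $\gamma$.

*Proof*
*Case (a).* Call an arc $i\to j$ of $e$ *low* if $j$ minimizes $\phi$ among the heads of $e$. Then $c(e)\le1+\phi_i-\phi_j$. So a walk of $t$ low arcs from $i$ to $j$ satisfies
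$$
0\le\text{cost}\le t+\phi_i-\phi_j. \tag{3}
$$
By irreducibility, a low arc leaves every nonempty proper subset of $V$. Thus the low arcs form a strongly connected digraph. Both assertions follow from (3), with the bound $n-1\le\gamma$.

*Case (b).* Put $\delta=1-1/d$ and $\omega_i=1+\delta\phi_i$. If $i\to j$ is an arc of $e$ and $\phi\ge0$ at all heads of $e$, then $0\le c(e)\le1+\phi_i-\phi_j/d$. This gives
$$
c(e)\le\omega_i+\frac{\phi_i-\phi_j}d=\omega_j+\phi_i-\phi_j,\qquad \phi_j\le d(1+\phi_i),\qquad \omega_j\le d\omega_i. \tag{4}
$$
Normalize $\min\phi=0$. List the vertices, starting with a minimizer of $\phi$, so that each later one receives an arc from an earlier one. By (4), the $t$-th vertex has $\phi\le N_t-1$ and $\omega\le d^{t-1}$. Hence $\max\phi\le N_n-1=d\gamma$.

Since $\omega_q$ is the largest of the $\omega_j$, we also have $\sum_{j\ne q}\omega_j\le N_{n-1}$. By (4), a simple path from $i$ to $q$ costs at most $\sum_{j\ne q}\omega_j+(\phi_i-\phi_q)/d\le\gamma$. □

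**Lemma 4.2**
Let $\phi$ be admissible, let $p\ne p'$ satisfy $\phi_p=\phi_{p'}$, and let $\ell\ge2$. Define the *phase* of a walk of length $t$ to be $t \bmod \ell$ if it starts at $p$, and $t+1\bmod\ell$ if it starts at $p'$. Then there are two walks from $Z=\{p,p'\}$ with the same endpoint and different phases, each of length at most $n-1$ and cost at most $\gamma$.

*Proof*
Let $D(j)$ be the least cost of a walk from $Z$ to $j$. Let $T_j$ be a shortest walk of that cost, and let $\chi(j)$ be its phase. Costs are nonnegative, so $T_j$ is simple and does not return to $Z$. Its length is therefore at most $n-2$.

Call an edge of $E$ with tail $i$ *good* if all its heads $j$ satisfy $\chi(j)=\chi(i)+1$, and *bad* otherwise. Bad edges exist, since otherwise $\ell$ would divide the length of every closed walk. It suffices to find a bad edge $e$, with tail $i$, such that
$$
D(i)+c(e)\le\gamma. \tag{5}
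$$
Indeed, let $j$ be a head with $\chi(j)\ne\chi(i)+1$. Then $T_i$ followed by the arc $i\to j$, together with $T_j$, is the required pair.

*Case (a).* Let $e$ be any bad edge, and let $i\to j$ be a low arc of $e$. There are low walks of length at most $n-2$ from $Z$ to $i$ and from $j$ to $Z$. By (3), $D(i)\le n-2+\phi_p-\phi_i$ and $\phi_p-\phi_j\le n-2$. Together with $c(e)\le1+\phi_i-\phi_j$, this gives (5).

*Case (b).* A *block* is a pair $(U,E')$ with the following properties: $Z\subseteq U\subseteq V$; the set $E'$ consists of good edges with tails and heads in $U$; and, using $E'$, every vertex of $U$ can be reached from $Z$ and can reach $Z$. For example, $(Z,\emptyset)$ is a block. Choose a block with $U$ maximal, write $|U|=u+1$, and normalize $\min_U\phi=0$.

*Step 1.* We prove that
$$
1+D(i)+\phi_i\le N_u\qquad\text{for all }i\in U. \tag{6}
$$
All arcs in this step belong to $E'$, so (4) applies to them.

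Suppose first that $\phi_p=0$. List $U\setminus Z$ so that each vertex receives an arc from $Z$ or from an earlier vertex. By (4), $\sum_{j\in U\setminus Z}\omega_j\le d+\cdots+d^{u-1}$. Applying (4) along a shortest walk from $Z$ to $i$ gives $D(i)+\phi_i\le\sum_{j\in U\setminus Z}\omega_j$. This proves (6).

Now suppose that $\phi_p>0$, and choose $a\in U\setminus Z$ with $\phi_a=0$. Let $b$ minimize $\phi$ over $\{j\in U:\chi(j)\ne\chi(a)\}$, and put $\tau=\phi_b$. The vertex $a$ is the tail of a good edge of $E'$. The heads of this edge lie in the set just considered, and their average value of $\phi$ is at most $1$. Hence $0\le\tau\le1$. Define
$$
\tau_j=\begin{cases}0,&\chi(j)=\chi(a),\\ \tau,&\chi(j)\ne\chi(a),\end{cases}\qquad \omega_j'=\omega_j-\delta\tau_j .
$$
Then $1\le\omega'_j\le\omega_j$ on $U$, and $\omega'_a=\omega'_b=1$.

Let $i\to j$ be an arc of $e\in E'$. All heads of $e$ have the same value of $\chi$, so $\phi\ge\tau_j$ at each of them. Thus $0\le c(e)\le1+\phi_i-\phi_j/d-\delta\tau_j$. Since also $\chi(i)\neq\chi(j)$, we obtain
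$$
0\le c(e)\le\omega'_j+\phi_i-\phi_j,\qquad \omega_j\le d\omega_i-(d-1)\delta\tau_j,\qquad \tau_i+\tau_j\ge\tau. \tag{7}
$$

Let $j_2\to\cdots\to j_s$ be a shortest walk from $\{a,b\}$ to $Z$, with $s=2$ if $b\in Z$. Let $j_1$ be the member of $\{a,b\}$ other than $j_2$. Then $j_1,\ldots,j_{s-1}$ are distinct vertices of $U\setminus Z$. List the remaining vertices of $U\setminus Z$ as $j_{s+1},\ldots,j_u$, so that each receives an arc from $Z$ or from an earlier $j_t$. We have $\omega_a,\omega_b\le2\le d$, and $\omega=\omega_{j_s}$ on $Z$. So (4) yields $\omega_{j_t}\le d^{t-1}$ for $t\ge2$.

Apply the first part of (7) along $j_2\to\cdots\to j_s$, using $\phi_{j_2}\le1=\omega'_{j_2}$. Apply it also along a shortest walk from $Z$ to $i$. This gives
$$
\phi_p\le\sum_{t=2}^s\omega'_{j_t},\qquad D(i)+\phi_i\le\phi_p+\sum_{j\in U\setminus Z}\omega'_j .
$$
Consequently,
$$
1+D(i)+\phi_i\le1+\sum_{t=1}^{s-1}\big(\omega'_{j_t}+\omega'_{j_{t+1}}\big)+\sum_{t=s+1}^ud^{t-1}. \tag{8}
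$$
The term $t=1$ of the first sum equals $2$. For $2\le t<s$, the $t$-th term is at most
$$
\sigma_t:=\omega_{j_t}+\omega_{j_{t+1}}-\delta\tau,
$$
by the last part of (7). We have $\sigma_2\le(1+d)(1+\delta\tau)-\delta\tau\le2d$. For $2\le t<s-1$, (7) gives
$$
\sigma_{t+1}\le d(\omega_{j_t}+\omega_{j_{t+1}})-(d-1)\delta(\tau_{j_{t+1}}+\tau_{j_{t+2}})-\delta\tau\le d\sigma_t .
$$
So the $t$-th term is at most $2d^{t-1}\le d^t$ for every $t<s$, and (8) implies (6).

*Step 2.* If $U=V$, then by (6) any bad edge $e$ with tail $i$ satisfies $D(i)+c(e)\le D(i)+1+\phi_i\le N_{n-1}$. This is (5).

Otherwise, choose $e_0\in E$ with tail $i\in U$ and with a head outside $U$. For each $j\notin U$, choose $e_j\in E$ with tail $j$ and with a head closer to $U$ than $j$ is, in the digraph of $E$. Let $W$ be the set of vertices outside $U$ that can be reached from the heads of $e_0$ using the edges $e_j$. Put $w=|W|\ge1$ and $W_0=W\cup\{0\}$.

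At least one of the edges $e_j$, $j\in W_0$, is bad. If not, adding them to $E'$ would give a block on $U\cup W$, contrary to the maximality of $U$. Each vertex of $W$ is reached from $i$ by a simple path that uses each of these edges at most once and does not use its own. So it suffices to bound
$$
\Sigma=D(i)+\sum_{j\in W_0}c(e_j)
$$
by $N_{n-1}$.

Define a Markov chain $Q$ on $W_0$ as follows. From $j$, move to a uniformly chosen head of $e_j$, with every head in $U$ read as the state $0$. This chain is irreducible, and its nonzero transition probabilities are at least $1/d$. Let $\nu$ be its invariant measure, scaled so that $\min\nu=1$. If $Q_{jj'}>0$, then $\nu_j\le d\nu_{j'}$. List the states, starting with a minimizer of $\nu$, so that each later one has a transition to an earlier one. This shows that
$$
\nu_0\le d^w,\qquad \sum_{j\in W_0}\nu_j\le N_{w+1}.
$$

Put $\psi_0=0$, and $\psi_j=\phi_j$ for $j\in W$. Since $\phi\ge0$ on $U$, the definition of the cost and (6) give
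$$
0\le D(i)+c(e_0)\le N_u+\psi_0-(Q\psi)_0,\qquad 0\le c(e_j)\le1+\psi_j-(Q\psi)_j\quad(j\in W).
$$
Multiply these inequalities by $\nu_0$ and $\nu_j$, respectively, and add. The terms in $\psi$ cancel by invariance. As $\nu\ge1$, we conclude that
$$
\Sigma\le(N_u-1)\nu_0+\sum_{j\in W_0}\nu_j\le(N_u-1)d^w+N_{w+1}=N_{u+w}\le N_{n-1}. \qquad\square
$$

We now apply the two lemmas to the chain $P$ of Section 3.

**Proposition 4.1**
Let $\zeta=(2d^2n)^{-n}\theta^\gamma$. Then the following hold.

1. $\max v/\min v\le\theta^{-d\gamma}$.
2. There is a vertex $q$ such that, for each $i$, $(P^r)_{iq}\ge\zeta$ for some $0\le r\le n-1$.
3. For each $i$ and each $\ell\ge2$, there are $j\in V$ and $0\le r,s\le2n$ with $r\not\equiv s \pmod\ell$, $(P^r)_{ij}\ge\zeta$ and $(P^s)_{ij}\ge\zeta$.

*Proof*
Suppose that a vector $\tilde v>0$ satisfies
$$
\tilde v\le v,\qquad \lambda_0v\le2\overline R\,\tilde v, \tag{9}
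$$
and define $\phi$ by $\tilde v_i=\theta^{-\phi_i}$. For $e\in E$ with tail $i$,
$$
1\ge w_e\ge\theta\,\tilde v^e/\tilde v_i=\theta^{c(e)} .
$$
Thus $\phi$ is admissible. Moreover, the chain follows a given walk of length at most $n$ and cost at most $\gamma$ with probability at least $d^{-n}\theta^\gamma$. The choice $\tilde v=v$ satisfies (9), so Lemma 4.1 gives parts 1 and 2.

For part 3, consider any vertex $i$. The edges with tail $i$ and $v^e<\lambda_0v_i/(2\overline R)$ have total weight at most $1/2$, because the $i$-th row sum is at most $\overline R$. Every other edge with tail $i$ has a head $j$ with $v_j\ge\lambda_0v_i/(2\overline R)$. Hence there is a map $f:V\to V$ with
$$
P_{i,f(i)}\ge\frac1{2dn},\qquad \lambda_0v_i\le2\overline R\,v_{f(i)},\qquad i\in V .
$$
The orbit of the given vertex $i$ under $f$ ends in a cycle. Let $p$ maximize $v$ on this cycle, and let $p'=f(p)$. Then $p=f^t(i)$ for some $t\le n-1$. Both $(P^t)_{ip}$ and $(P^{t+1})_{ip'}$ are at least $(2dn)^{-n}$. If $p'=p$, part 3 follows at once.

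If $p'\ne p$, obtain $\tilde v$ from $v$ by lowering its $p$-th entry to $v_{p'}$. Then (9) holds and $\phi_p=\phi_{p'}$. Take the two walks of Lemma 4.2, and precede each by the orbit from $i$ to its starting point. The resulting walks have a common endpoint, and their lengths are at most $2n$ and incongruent modulo $\ell$. Each has probability at least $(2dn)^{-n}d^{-n}\theta^\gamma=\zeta$. □

**Proposition 4.2**
Every eigenvalue $\mu\ne1$ of $P$ satisfies $|\mu|\le1-\eta$, where $\eta=2^{-n}n^{-5}\zeta$.

*Proof*
We may assume $\mu\ne0$. Put $\epsilon=1-|\mu|$ and $\xi=\mu/|\mu|$. Choose an eigenvector $h$ and an index $i$ with $h_i=1=\max_j|h_j|$. For $r\ge0$,
$$
\sum_j(P^r)_{ij}|h_j-\xi^r|^2\le2-2|\mu|^r\le2r\epsilon. \tag{10}
$$
So for each $r\in\{0,\ldots,n\}$, some $j$ satisfies $|h_j-\xi^r|\le\sqrt{2n\epsilon}$. Two values of $r$ share the same $j$. Hence $|\xi^t-1|\le\sqrt{8n\epsilon}$ for some $1\le t\le n$. Let $\xi_0$ be a $t$-th root of unity nearest to $\xi$. Then
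$$
|\xi-\xi_0|\le|\xi^t-1|\le\sqrt{8n\epsilon}.
$$

Suppose that $\xi_0=1$. Then $\operatorname{Re}\xi\ge1-4n\epsilon$, so $\operatorname{Re}\mu\ge1-5n\epsilon$ and $|1+\mu|/2\ge1-5n\epsilon/2$. On the other hand, by part 2 of Proposition 4.1, all entries in column $q$ of $((I+P)/2)^{n-1}$ are at least $2^{1-n}\zeta$. Since $h$ is not constant, Proposition 2.1 gives
$$
|1+\mu|/2\le(1-2^{1-n}\zeta)^{1/(n-1)}\le1-2^{1-n}\zeta/n .
$$
Therefore $\epsilon\ge\frac45\,2^{-n}n^{-2}\zeta\ge\eta$.

Suppose instead that $\xi_0$ has order $\ell$, where $2\le\ell\le n$. Take $j,r,s$ from part 3 of Proposition 4.1. By (10), both $\xi^r$ and $\xi^s$ lie within $\sqrt{4n\epsilon/\zeta}$ of $h_j$. Hence
$$
\frac4n\le2\sin\frac\pi\ell\le|\xi_0^{r-s}-1|\le|\xi^{r-s}-1|+2n|\xi-\xi_0|\le(4+2\sqrt8\,n)\sqrt{\frac{n\epsilon}\zeta}\le8n\sqrt{\frac{n\epsilon}\zeta}.
$$
Thus $\epsilon\ge\zeta/(4n^5)\ge\eta$. □

We can now prove the main result.

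**Theorem 4.2**
Let $\mathcal A$ be a nonnegative tensor of order $m\ge2$ and dimension $n\ge2$, and let $\beta>0$ and $\gamma$ satisfy (a) or (b). Put $\theta=\beta/(2\overline R)$. Then for every $x^{(0)}>0$ and every $k\ge0$,
$$
\overline\lambda_k-\underline\lambda_k\le4\overline R\left(\frac{\max_i x_i^{(0)}}{\min_i x_i^{(0)}}\,\theta^{-\gamma}\right)^{m-1}\alpha^k,\qquad \alpha=1-(mn)^{-4n}\theta^\gamma. \tag{11}
$$

*Proof*
Since $P$ is irreducible, its eigenvalue $1$ is simple. Let $s=\lceil n/\eta\rceil$. By Proposition 4.2, the $n-1$ eigenvalues of $P^s$ on $\mathbb R^n/\mathbb R\mathbf 1$ have modulus at most $e^{-n}$. Every power of $P$ has norm at most $1$ on this space. With $T=s(n-1)\le n^2/\eta$, the Cayley–Hamilton theorem therefore gives
$$
\|P^T\|\le\sum_{j=1}^{n-1}\binom{n-1}je^{-nj}=(1+e^{-n})^{n-1}-1\le\frac12 .
$$

Let $H_k=\log(\max y^{(k)}/\min y^{(k)})$. By (2), this sequence is nonincreasing. Fix $k$, and put $t_j=\log(\max y^{(k)}/y_j^{(k)})\in[0,H_k]$. Let $p$ and $q$ maximize and minimize $y^{(k+T)}$, and put $\nu_j=\min\{(P^T)_{pj},(P^T)_{qj}\}$. By Proposition 2.1, $\sum_j\nu_j\ge1/2$. The two inequalities in (2) yield
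$$
\log y_p^{(k+T)}\le\log\max y^{(k)}-\sum_j\nu_j(1-e^{-t_j}),
$$
$$
\log y_q^{(k+T)}\ge\log\min y^{(k)}+\sum_j\nu_j(H_k-t_j).
$$
The function $1-e^{-t}+H_k-t$ is nonincreasing for $t\ge0$. Subtracting the two inequalities, we find
$$
H_{k+T}\le H_k-\tfrac12(1-e^{-H_k}).
$$
The function $\log(e^H-1)$ is increasing and concave, with derivative $(1-e^{-H})^{-1}$. It follows that
$$
e^{H_{k+T}}-1\le e^{-1/2}(e^{H_k}-1),
$$
which is trivial when $H_{k+T}=0$.

By (2), each quotient $z_i^{(k+1)}/z_i^{(k)}=\lambda_0y_i^{(k+1)}/y_i^{(k)}$ lies between $\lambda_0e^{-H_k}$ and $\lambda_0e^{H_k}$. Hence
$$
g_k\le2\overline R\,(e^{H_k}-1)\le2\overline R\,e^{H_0}e^{-\lfloor k/T\rfloor/2}\le4\overline R\,e^{H_0}e^{-k/(2T)} .
$$
Part 1 of Proposition 4.1 bounds $e^{H_0}$ by the $(m-1)$-st power that appears in (11). Finally,
$$
1-e^{-1/(2T)}\ge\frac1{4T}\ge\frac\eta{4n^2}=\frac{\theta^\gamma}{4n^7(4d^2n)^n}\ge(mn)^{-4n}\theta^\gamma .
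$$
The last step uses $16d^2\le m^4$, $4n\le4^n$ and $n^6\le n^{3n}$. □

**Corollary 4.1**
Assume (a) or (b), and let $x^{(0)}=\mathbf 1$ and $0<\varepsilon\le\overline R$. Then Algorithm 3.1 stops at an index not exceeding
$$
K=\left\lceil(mn)^{4n}\,\theta^{-\gamma}\log\frac{4\overline R}{\theta^{(m-1)\gamma}\varepsilon}\right\rceil .
$$
For fixed $m,n$ and $\varepsilon\le\beta$, we have $K=O\big((\overline R/\beta)^\gamma\log(2\overline R/\varepsilon)\big)$.

*Proof*
Use $\alpha<e^{-(1-\alpha)}$ in (11). If $\varepsilon\le\beta$, then $1/\theta\le2\overline R/\varepsilon$. □

**Remark 4.1**
Weak primitivity is the weakest condition on $E$ that ensures $g_k\to0$ for all tensors positive on $E$. To see this, start from $\mathbf 1$.

Suppose that no arc leaves some nonempty $J\subsetneq V$. Put ones on $E$, add $1$ to the diagonal entries indexed by $J$, and add $n^d+2$ to the other diagonal entries. The quotients in Step 1 then stay at most $n^d+1$ on $J$ and at least $n^d+2$ outside $J$.

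Suppose instead that the digraph is strongly connected with period at least $2$. Choose a tensor with support $E$ whose row sums are $2$ on one cyclic class and $1$ elsewhere. The quotients then rotate among the classes, and $g_k=1$ for all $k$.

## 5. EXAMPLES

The iteration counts in this section are mostly too large to observe numerically, so we prove lower bounds for them. We always take $x^{(0)}=\mathbf 1$. Entries that are not listed are zero, and $\beta\in(0,1]$ is the least positive entry. The first two examples extend the periodic test tensor $\mathcal A5$ of [3] by a chain of small entries.

**Proposition 5.1**
Let $m,n\ge2$, and let $a_{ij\ldots j}=b_{ij}$, where
$$
b_{11}=\beta,\qquad b_{i,i+1}=b_{i+1,i}=\beta\quad(1\le i\le n-2),\qquad b_{n-1,n}=4,\qquad b_{n,n-1}=1 .
$$
Then $\mathcal A$ is primitive and $\overline R=4+\beta$. If $\beta$ is sufficiently small in terms of $n$, then
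$$
g_k\ge\frac{(1-\beta^{2n-3})^k}{\sqrt{n+3}}\qquad\text{for all }k\ge0 .
$$

*Proof*
Here $G(z)=Bz$, and $B=(b_{ij})$ is a primitive matrix. With $\Delta=\operatorname{diag}(1,\ldots,1,2)$, the matrix $S=\Delta B\Delta^{-1}$ is symmetric and $S_{n-1,n}=2$. So $\lambda_0\ge2$.

Let $\xi$ be the positive unit eigenvector of $S$. The first $n-2$ eigenvalue equations give, successively, $\xi_i\le\beta\xi_{i+1}$. Hence $\xi_1\le\beta^{n-2}$. Let $\mu$ be the least eigenvalue of $S$. The Rayleigh quotient of the vector $((-1)^i\xi_i)$ shows that $\mu\le-\lambda_0+2\beta\xi_1^2$. Thus $\mu\le0$ and $|\mu|/\lambda_0\ge1-\beta^{2n-3}$.

Let $h$ be a unit eigenvector for $\mu$. As $\beta\to0$, it tends, up to sign, to $(0,\ldots,0,1,-1)/\sqrt2$. So $|h^\top\Delta\mathbf 1|\ge1/2$ for small $\beta$. Since $|z_i^{(k+1)}-\lambda_0z_i^{(k)}|\le g_kz_i^{(k)}$, we obtain
$$
|\mu|^k\le(\lambda_0-\mu)|\mu|^k\,|h^\top\Delta\mathbf 1|=\big|h^\top\Delta(z^{(k+1)}-\lambda_0z^{(k)})\big|\le g_k\|S^k\Delta\mathbf 1\|_2\le g_k\lambda_0^k\sqrt{n+3}. \qquad\square
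$$

The next tensor uses the monomials $x_1^{m-2}x_{i+1}$. Friedland and Gaubert [14, Section 8.3] used these to construct a positive eigenvector with doubly exponential entries.

**Proposition 5.2**
Let $m,n\ge3$ and $\gamma=N_{n-1}$, and let
$$
a_{i,i+1,1\ldots1}=\beta\quad(1\le i\le n-2),
$$
$$
a_{n-1,n\ldots n}=4,\qquad a_{n,n-1\ldots n-1}=1,\qquad a_{n-1,1\ldots1}=2\beta,\qquad a_{n,1\ldots1}=\beta .
$$
Then $\mathcal A$ is weakly primitive, $\overline R=4+2\beta$, and
$$
g_k\ge2\exp\big(-4-2k(\beta/2)^\gamma\big)\qquad\text{for all }k\ge0. \tag{12}
$$

*Proof*
The digraph contains the cycle $1\to2\to\cdots\to n\to1$ and a loop at $1$, so $\mathcal A$ is weakly primitive.

In this proof put $y^{(k)}=2^{-k}z^{(k)}$, $a_k=y_{n-1}^{(k)}$, $b_k=2y_n^{(k)}$ and $M_k=\max\{a_k,b_k\}$. Then
$$
a_{k+1}=b_k+\beta y_1^{(k)},\qquad b_{k+1}=a_k+\beta y_1^{(k)} .
$$
So $|a_k-b_k|=1$, $M_0=2$ and $M_{k+1}=M_k+\beta y_1^{(k)}$. It follows that
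$$
g_k\ge2\left|\frac{a_{k+1}}{a_k}-\frac{b_{k+1}}{b_k}\right|=\frac{2(a_k+b_k+\beta y_1^{(k)})}{a_kb_k}\ge\frac4{M_k}. \tag{13}
$$

Put $\vartheta=\beta/2$, $h=\gamma-1$, $h_i=\gamma-N_i$ and $t_k=1-(1-1/h)^k$. Then $h_1=h$ and $h_{n-1}=0$. For $i\le n-2$,
$$
y_i^{(k+1)}=\vartheta\,(y_{i+1}^{(k)})^{1/d}(y_1^{(k)})^{1-1/d},\qquad h_i=1+\frac{h_{i+1}}d+\Big(1-\frac1d\Big)h .
$$
We claim that $y_i^{(k)}\le M_k\vartheta^{t_kh_i}$ for $i\le n-1$. This is clear for $k=0$ and for $i=n-1$. The induction step follows from $M_k\le M_{k+1}$ and
$$
1+t_k(h_i-1)\ge\Big(t_k+\frac{1-t_k}h\Big)h_i=t_{k+1}h_i .
$$
Hence $\log(M_k/2)\le\beta\sum_{s<k}\vartheta^{ht_s}$.

Let $L=\log(1/\vartheta)\ge\log2$. For $j\ge1$ we have $(1-(1-1/h)^j)^{-1}\le1+h/j\le1+2h/(j+1)$. Expanding the exponential, we get
$$
\sum_{s\ge0}(\vartheta^{ht_s}-\vartheta^h)=\vartheta^h\sum_{j\ge1}\frac{(Lh)^j}{j!\,\big(1-(1-1/h)^j\big)}\le1+\frac2L<4 .
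$$
Therefore $\log(M_k/2)\le4+k\beta\vartheta^h=4+2k\vartheta^\gamma$, and (13) gives (12). □

For $m=3$ and $\beta=1$, this tensor has $n+2$ nonzero entries, all in $\{1,2,4\}$. By (12), $g_k>10^{-2}$ for all $k\le2^{2^{n-1}-2}$. In dimension $10$, that is $2^{510}$ iterations.

**Theorem 5.1**
Fix $m,n\ge2$. Consider either the primitive tensors, with $\gamma=2n-3$, or, for $m\ge3$, the weakly primitive tensors, with $\gamma=N_{n-1}$. Let $\beta$ denote the least positive entry, and let $x^{(0)}=\mathbf 1$.

1. There are no constants $c>0$ and $\gamma'<\gamma$ such that $\limsup_kg_k^{1/k}\le1-c(\beta/\overline R)^{\gamma'}$ throughout the class.
2. For all sufficiently small $\beta$, the class contains a tensor with least positive entry $\beta$ and $4\le\overline R\le6$ on which, for every $\varepsilon\le\beta$, Algorithm 3.1 takes $\Omega\big((\overline R/\beta)^\gamma\log(2\overline R/\varepsilon)\big)$ iterations. The implied constant depends only on $m$ and $n$.

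Thus the order of the bound in Corollary 4.1 is attained.

*Proof*
For $n=2$ both exponents equal $1$. So Propositions 5.1 and 5.2 cover all cases. For small $\beta$, they provide tensors with $4\le\overline R\le6$ and $g_k\ge c_n\exp(-2k\beta^\gamma)$ for all $k$, where $c_n>0$ depends only on $n$. Letting $\beta\to0$ proves part 1. Further, $g_k<\varepsilon$ forces $k\ge\frac12\beta^{-\gamma}\log(c_n/\varepsilon)$. When $\varepsilon\le\beta$ and $\beta$ is small, $\log(c_n/\varepsilon)\ge\frac12\log(2\overline R/\varepsilon)$. This proves part 2. □

We close with the shifted method of [4], which applies Algorithm 3.1 to $\mathcal A+\rho\mathcal I$, where $\mathcal I$ is the identity tensor. If $\mathcal A_\beta$ is weakly irreducible and $\rho\ge\beta$, the entries of $\mathcal A+\rho\mathcal I$ that are at least $\beta$ form a weakly primitive tensor. So Theorem 4.2 gives an explicit rate, with $\overline R+\rho$ in place of $\overline R$. No choice of the shift lowers the exponent $N_{n-1}$ in the worst case.

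**Proposition 5.3**
Let $m,n\ge3$ and $\gamma=N_{n-1}$, and let
$$
a_{i,i+1,1\ldots1}=\beta\quad(1\le i\le n-2),\qquad a_{n-2,n,1\ldots1}=\beta,
$$
$$
a_{n-1\ldots n-1}=a_{n\ldots n}=2,\qquad a_{n-1,1\ldots1}=\beta,\qquad a_{n,1\ldots1}=2\beta .
$$
Then $\mathcal A$ is weakly primitive and $\overline R\le4$. For every $\rho\ge0$, the gaps generated from $\mathcal A+\rho\mathcal I$ satisfy $\liminf_kg_k^{1/k}\ge1-\beta^\gamma$.

*Proof*
The digraph is strongly connected and has loops. Let $G(v)=\lambda_0v$ for the unshifted tensor, with $v>0$ and $v_1=1$. The last two equations read $(\lambda_0-2)v_{n-1}=\beta$ and $(\lambda_0-2)v_n=2\beta$. So $\lambda_0>2$ and $v_n=2v_{n-1}$.

The remaining equations give $v_{i+1}\ge(v_i/\beta)^d$ for $i\le n-3$, and $v_n\ge(v_{n-2}/\beta)^d$. Hence $v_n\ge\beta^{1-\gamma}$ and $\lambda_0-2\le2\beta^\gamma$.

The shifted iterates satisfy $2z_{n-1}^{(k)}-z_n^{(k)}=(2+\rho)^k$ and $z^{(k)}\le(\lambda_0+\rho)^kv/\min v$. They also satisfy $|z_i^{(k+1)}-(\lambda_0+\rho)z_i^{(k)}|\le g_kz_i^{(k)}$. Therefore
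$$
(\lambda_0-2)(2+\rho)^k\le g_k\big(2z_{n-1}^{(k)}+z_n^{(k)}\big)\le g_k(\lambda_0+\rho)^k\,\frac{2v_n}{\min v}.
$$
Taking $k$-th roots gives $\liminf_kg_k^{1/k}\ge(2+\rho)/(\lambda_0+\rho)\ge1-\beta^\gamma$. □

## REFERENCES

1. Ng M, Qi L, Zhou G. Finding the largest eigenvalue of a nonnegative tensor. *SIAM Journal on Matrix Analysis and Applications* 2009; **31**:1090–1099.
2. Chang KC, Pearson K, Zhang T. Primitivity, the convergence of the NQZ method, and the largest eigenvalue for nonnegative tensors. *SIAM Journal on Matrix Analysis and Applications* 2011; **32**:806–819.
3. Zhang L, Qi L. Linear convergence of an algorithm for computing the largest eigenvalue of a nonnegative tensor. *Numerical Linear Algebra with Applications* 2012; **19**:830–841.
4. Liu Y, Zhou G, Ibrahim NF. An always convergent algorithm for the largest eigenvalue of an irreducible nonnegative tensor. *Journal of Computational and Applied Mathematics* 2010; **235**:286–292.
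5. Zhang L, Qi L, Xu Y. Linear convergence of the LZI algorithm for weakly positive tensors. *Journal of Computational Mathematics* 2012; **30**:24–33.
6. Lv H, Chen M. Algorithm and linear convergence of the H-spectral radius of weakly irreducible quasi-positive tensors. *Open Mathematics* 2025. DOI: 10.1515/math-2025-0194.
7. Friedland S, Gaubert S, Han L. Perron–Frobenius theorem for nonnegative multilinear forms and extensions. *Linear Algebra and Its Applications* 2013; **438**:738–749.
8. Hu S, Huang ZH, Qi L. Finding the spectral radius of a nonnegative tensor. arXiv:1111.2138. Journal version: Strictly nonnegative tensors and nonnegative tensor partition. *Science China Mathematics* 2014; **57**:181–195. Numbering follows the arXiv version.
9. Zhou G, Qi L, Wu SY. Efficient algorithms for computing the largest eigenvalue of a nonnegative tensor. *Frontiers of Mathematics in China* 2013; **8**:155–168.
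10. Lins B. Convergence of iterates in nonlinear Perron–Frobenius theory. arXiv:2207.14098.
11. Seneta E. *Non-negative Matrices and Markov Chains* (2nd edn). Springer: New York, 1981.
12. Nussbaum RD. Convexity and log convexity for the spectral radius. *Linear Algebra and Its Applications* 1986; **73**:59–122.
13. Freidlin MI, Wentzell AD. *Random Perturbations of Dynamical Systems*. Springer: New York, 1984.
14. Friedland S, Gaubert S. Complexity of geometric programming in the Turing model and application to nonnegative tensors. arXiv:2301.10637.
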